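\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Objective and Proximal Subgradient Rates of FISTA:\\ A Short Proof by Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Li, Shi and Yuan concerns FISTA with momentum $(k-1)/(k+r)$, $r\ge2$. It gives an explicit inverse square bound for the objective gap, an explicit inverse cubic bound for the smallest squared proximal subgradient norm, and little-$o$ refinements of both. We prove the whole theorem, with its stated constants, from one elementary inequality and two telescoping sums. The inequality comes from applying the smoothness bound at a point beyond the proximal point. The stated objective bound is one iteration stronger than what the original Lyapunov argument delivers. For $r=2$, the only earlier proof of it that we know goes through a computer-assisted tight analysis. Our argument treats all $r\ge2$ at once, gives the little-$o$ objective rate for $r>2$ at the last iterate, and lowers the leading objective constant from $r^2/2$ to $r$.
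\end{abstract}

\section{Introduction}
\label{sec:intro}

Many large problems in statistics and imaging, including $\ell_1$-regularized least squares, have the composite form
\[
\min_{x\in\R^d}\ \Phi(x):=f(x)+g(x),
\]
with $f$ smooth and convex and $g$ convex. The basic first-order operation for such problems is the proximal gradient step $P_s$ of size $s$. Stationarity is measured by the proximal subgradient $G_s(y)=(y-P_s(y))/s$. Iterating $P_s$ gives ISTA. Adding the momentum of \citet{nesterov1983} gives FISTA \citep{beck2009}, which we take in the form
\begin{equation}
\label{eq:fista}
x_k=P_s(y_{k-1}),\qquad y_k=x_k+\frac{k-1}{k+r}\,(x_k-x_{k-1})\qquad(k\ge1),
\end{equation}
with $y_0=x_0$ and $r\ge2$.

\citet[Theorem 5.1]{li2022} state explicit bounds of order $k^{-2}$ for $\Phi(x_k)-\Phi(x^\star)$ and of order $k^{-3}$ for $\min_{i\le k}\norm{G_s(y_i)}^2$, together with little-$o$ refinements. They argue through phase-space representations of \eqref{eq:fista} and a Lyapunov function. We give a short self-contained proof of their theorem, which is restated below as Theorem~\ref{thm:main}.

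\subsection{Key observation}
\label{sec:key}

To compare $y^+=P_s(y)$ with a point $x$, one usually applies the quadratic upper bound for $f$ at $y^+$. We apply it farther along the ray from $x$ through $y^+$, at
\[
w=x+\lambda(y^+-x),\qquad \lambda\ge1,
\]
and return to $y^+$ by convexity. This one extra use of convexity replaces the familiar difference $\norm{y-x}^2-\norm{y^+-x}^2$ by
\[
\frac1\lambda\norm{y-x}^2-(2-\lambda)\norm{y^+-x}^2 .
\]
Such terms can be made to telescope in two ways. Taking $\lambda=1$ at each step gives the proximal subgradient bound. Taking $\lambda=1+1/n$ when $n$ steps remain makes the coefficients $\frac{n}{n+1}$ and $\frac{n-1}{n}$, and gives the objective bound.

\subsection{Overview of contributions}
\label{sec:contributions}

\paragraph{The objective bound as stated}
The theorem bounds $\Phi(x_k)-\Phi(x^\star)$ by $r^2\norm{x_0-x^\star}^2/(2s)$ divided by $(k+1)(k+r+1)$. Monotonicity of the Lyapunov function of \citet{li2022} gives the denominator $k(k+r)$, which is the stated bound at $x_{k+1}$ in place of $x_k$. The textbook argument gives $(k+r-1)^2$. Since
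\[
(k+r-1)^2-(k+1)(k+r+1)=(r-4)k+r(r-3),
\]
this suffices for all $k$ only when $r\ge4$. For $r=2$ the stated bound follows from the computer-assisted analysis of \citet{suh2026}, and for $2<r<4$ we know of no earlier proof covering every $k\ge1$. The second choice of $\lambda$ above handles all these cases in a few lines.

\paragraph{One argument for all the assertions}
Both explicit bounds and both limits are read off from one weighted sum of objective gaps. The only other fact needed about FISTA is that its last objective value is at most certain averages of the values so far. No phase-space representation, interpolation inequality or numerical certificate is used. The last-iterate $o(k^{-2})$ rate needs neither a summability estimate for the velocities nor a proof that an energy converges.

\subsection{Notations and organization}
\label{sec:notation}

The hypotheses are those of \citet{li2022}. Throughout, $f,g:\R^d\to\R$ are convex, $\nabla f$ is $L$-Lipschitz in the Euclidean norm, $x^\star$ minimizes $\Phi=f+g$, and $0<s\le1/L$. The proximal gradient step is
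\[
P_s(y)=\operatorname*{arg\,min}_{z\in\R^d}\Big\{g(z)+\frac1{2s}\norm{z-y+s\nabla f(y)}^2\Big\}.
\]
We use two basic facts. The first is the optimality condition $G_s(y)-\nabla f(y)\in\partial g(P_s(y))$. The second is
\begin{equation}
\label{eq:smooth}
0\le f(z)-f(y)-\inner{\nabla f(y),z-y}\le\frac L2\norm{z-y}^2\qquad(y,z\in\R^d).
\end{equation}
We abbreviate
\[
R=\norm{x_0-x^\star},\qquad \delta_k=2s\big(\Phi(x_k)-\Phi(x^\star)\big)\ge0 .
\]

Section~\ref{sec:related} reviews earlier work and identifies the ideas we borrow. Section~\ref{sec:inequality} proves the one-step inequality, Section~\ref{sec:average} the averaging property, and Section~\ref{sec:fista} the theorem. Section~\ref{sec:discussion} comments on ISTA.

\section{Related works}
\label{sec:related}

The $O(k^{-2})$ objective rate of FISTA is due to \citet{beck2009}, and \citet{su2016} gave a Lyapunov proof for the family \eqref{eq:fista}. The shortest proof we know applies the proximal gradient inequality once per step, at a convex combination of $x_k$ and $x^\star$. It appears in \citet{tseng2008} and \citet{chambolle2015}, and recently in \citet[Appendix A]{bauschke2026}. We borrow this comparison point and the associated auxiliary sequence. Our case $\lambda=1$ is that argument with the remainder proportional to $1-sL$ retained, and retaining it is the observation of \citet{li2022}.

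An $O(k^{-3})$ rate for the squared proximal subgradient norm with a shortened step goes back to \citet{monteiro2013}; see the account in \citet[Section 2]{kim2018}. \citet{shi2022} obtained the inverse cubic rate for smooth problems from high-resolution differential equations. \citet{chen2022} obtained it for another accelerated proximal scheme by a potential function.

For $r>2$, \citet{attouch2016} proved the last-iterate rate $o(k^{-2})$. Their proof shows that $\sum k\delta_k$ and $\sum k\norm{x_{k+1}-x_k}^2$ are finite and that a rescaled energy has a limit. Lemma~\ref{lem:average} starts from the energy inequality used there and in \citet{chambolle2015}, and makes the last two of these steps unnecessary.

For $r=2$, \citet{taylor2017} conjectured the tight objective bound $2R^2/(s(k^2+5k+2))$. \citet[Theorem 5.5]{suh2026} proved it with an AI-assisted workflow that converts numerical performance estimation certificates into Lyapunov proofs. Their bound is slightly sharper than \eqref{eq:objective} for $k\ge2$, and we do not recover it. Weights that depend on the final index, as ours do, are common in that line of work \citep{drori2014}. Applying the smoothness bound at an auxiliary point is also familiar, from the usual proof of cocoercivity \citep[Theorem 2.1.5]{nesterov2004}. We have not seen Lemma~\ref{lem:pivotal} with $\lambda>1$, or its use for FISTA, elsewhere.

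\section{A pivotal inequality with a free parameter}
\label{sec:inequality}

At $\lambda=1$ the following lemma is equivalent to \citet[Lemma 3.1]{li2022}, which refines \citet[Lemma 2.3]{beck2009}.

\begin{lemma}
\label{lem:pivotal}
Let $x,y\in\R^d$ and $\lambda\ge1$. Put $y^+=P_s(y)$ and $w=x+\lambda(y^+-x)$. Then
\[
2s\big(\Phi(y^+)-\Phi(x)\big)\le\frac1\lambda\norm{y-x}^2-(2-\lambda)\norm{y^+-x}^2-\frac{1-sL}{\lambda}\norm{w-y}^2 .
\]
\end{lemma}

\begin{proof}
Convexity of $f$, followed by the upper bound in \eqref{eq:smooth} at $w$ and the lower bound at $x$, gives
\[
f(y^+)-f(x)\le\frac{f(w)-f(x)}{\lambda}\le\inner{\nabla f(y),y^+-x}+\frac{L}{2\lambda}\norm{w-y}^2 .
\]
The optimality condition gives $g(y^+)-g(x)\le\inner{G_s(y)-\nabla f(y),y^+-x}$. Add the two inequalities and write $a=y-x$ and $b=y^+-x$, so that $sG_s(y)=a-b$ and $w-y=\lambda b-a$. Then
\begin{align*}
2s\big(\Phi(y^+)-\Phi(x)\big)&\le2\inner{a-b,b}+\frac{sL}{\lambda}\norm{\lambda b-a}^2\\
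&=\frac1\lambda\norm{a}^2-(2-\lambda)\norm{b}^2-\frac{1-sL}{\lambda}\norm{\lambda b-a}^2 .\qedhere
\end{align*}
\end{proof}

\section{An averaging property of FISTA}
\label{sec:average}

The objective values of FISTA need not decrease. The following substitute for monotonicity is enough for us.

\begin{lemma}
\label{lem:average}
For $r\ge2$, $k\ge1$ and $p\in\{1,2,3\}$, the iterates \eqref{eq:fista} satisfy
\[
k^p\delta_k\le\sum_{i=1}^k\big(i^p-(i-1)^p\big)\,\delta_i .
\]
\end{lemma}

\begin{proof}
For $i\ge1$, Lemma~\ref{lem:pivotal} with $(x,y,\lambda)=(x_i,y_i,1)$ gives
\[
\delta_{i+1}-\delta_i\le\Big(\frac{i-1}{i+r}\Big)^2\norm{x_i-x_{i-1}}^2-\norm{x_{i+1}-x_i}^2 .
\]
Here $\big(\frac{i-1}{i+r}\big)^2\le\big(\frac{i-1}{i}\big)^3\le\big(\frac{i-1}{i}\big)^p$: all three vanish at $i=1$, and $(i-1)(i+2)^2=i^3+3i^2-4\ge i^3$ for $i\ge2$. Hence
\[
i^p(\delta_{i+1}-\delta_i)\le(i-1)^p\norm{x_i-x_{i-1}}^2-i^p\norm{x_{i+1}-x_i}^2 .
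\]
Summing gives $\sum_{i=1}^{k-1}i^p(\delta_{i+1}-\delta_i)\le0$, which rearranges to the claim.
\end{proof}

\section{Objective values and proximal subgradient norms of FISTA}
\label{sec:fista}

We can now prove \citet[Theorem 5.1]{li2022}.

\begin{theorem}
\label{thm:main}
Let $r\ge2$ and $0<s\le1/L$, and let $x_k,y_k$ be given by \eqref{eq:fista}. For every $k\ge1$,
\begin{equation}
\label{eq:objective}
\Phi(x_k)-\Phi(x^\star)\le\frac{r^2R^2}{2s(k+1)(k+r+1)} .
\end{equation}
If $s<1/L$, then for every $k\ge0$,
\begin{equation}
\label{eq:gradient}
\min_{0\le i\le k}\norm{G_s(y_i)}^2\le\frac{6r^2R^2}{s^2(1-sL)(k+1)\big(2k^2+(6r+1)k+6r^2\big)},
\end{equation}
and moreover
\begin{equation}
\label{eq:gradient-limit}
\lim_{k\to\infty}k^3\min_{0\le i\le k}\norm{G_s(y_i)}^2=0 .
\end{equation}
If $r>2$, then for every $0<s\le1/L$,
\begin{equation}
\label{eq:objective-limit}
\lim_{k\to\infty}k^2\big(\Phi(x_k)-\Phi(x^\star)\big)=0 .
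\end{equation}
\end{theorem}

The limit \eqref{eq:objective-limit} implies the original assertion, which concerns the best objective value up to time $k$. The range $k\ge1$ in \eqref{eq:objective} is left implicit in the original and cannot be enlarged: at $k=0$ the bound fails on $\R$ for $f=0$, $g=|\cdot|$ and small $x_0\ne0$.

\begin{proof}
\textbf{(1) One step.} For $i\ge0$ put
\[
u_i=\frac{ix_i+rx^\star}{i+r},\qquad z_i=(i+r)(y_i-u_i).
\]
Then $\norm{z_0}=rR$, and the momentum rule in \eqref{eq:fista} gives
\[
z_{i+1}=rx_{i+1}+i(x_{i+1}-x_i)-rx^\star=(i+r)(x_{i+1}-u_i).
\]
By convexity, $2s(\Phi(u_i)-\Phi(x^\star))\le i\delta_i/(i+r)$. So Lemma~\ref{lem:pivotal} at $(x,y)=(u_i,y_i)$ with any $\lambda_i\ge1$, multiplied by $(i+r)^2$, yields
\begin{equation}
\label{eq:step}
(i+r)^2\delta_{i+1}-i(i+r)\delta_i\le\frac1{\lambda_i}\norm{z_i}^2-(2-\lambda_i)\norm{z_{i+1}}^2-\rho_i .
\end{equation}
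The remainder $\rho_i$ is nonnegative, and equals $s^2(1-sL)(i+r)^2\norm{G_s(y_i)}^2$ when $\lambda_i=1$. The left sides of \eqref{eq:step} for $0\le i<k$ add up to
\[
S_k:=k(k+r)\delta_k+\sum_{i=1}^k\big((r-2)i+(r-1)^2\big)\delta_i\ \ge0 .
\]

\medskip\noindent
\textbf{(2) The explicit bounds.} Fix $k\ge1$ and take $\lambda_i=1+\frac1{k-i}$ for $0\le i<k$. Then $\frac1{\lambda_i}=\frac{k-i}{k-i+1}$ and $2-\lambda_i=\frac{k-i-1}{k-i}$, so \eqref{eq:step} telescopes to
\begin{equation}
\label{eq:sum-one}
S_k\le\frac{k}{k+1}\,r^2R^2 .
\end{equation}
By Lemma~\ref{lem:average} with $p=1$, we have $S_k\ge k(k+r)\delta_k+\sum_{i=1}^k\delta_i\ge k(k+r+1)\delta_k$. This proves \eqref{eq:objective}.

Taking instead $\lambda_i=1$ and summing over $0\le i\le k$ gives, for every $k\ge0$,
\begin{equation}
\label{eq:sum-two}
S_{k+1}+s^2(1-sL)\sum_{i=0}^k(i+r)^2\norm{G_s(y_i)}^2\le r^2R^2 .
\end{equation}
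Since $6\sum_{i=0}^k(i+r)^2=(k+1)\big(2k^2+(6r+1)k+6r^2\big)$, this proves \eqref{eq:gradient}.

\medskip\noindent
\textbf{(3) The limits.} From $\sum_{i=1}^ki^3\ge k^4/4$, and from Lemma~\ref{lem:average} with $p=3$, we get respectively
\[
k^3\min_{0\le i\le k}\norm{G_s(y_i)}^2\le4\sum_{i=1}^k\frac ik\cdot i^2\norm{G_s(y_i)}^2,
\qquad
k^2\delta_k\le3\sum_{i=1}^k\frac ik\cdot i\delta_i .
\]
By \eqref{eq:sum-two}, $\sum_i i^2\norm{G_s(y_i)}^2<\infty$ if $s<1/L$, and $\sum_i i\delta_i<\infty$ if $r>2$. The factors $i/k$ are at most $1$ and tend to $0$ for each fixed $i$. Dominated convergence gives \eqref{eq:gradient-limit} and \eqref{eq:objective-limit}.
\end{proof}

Step (2) used only that the weights in $S_k$ are at least $1$. Keeping their exact values improves the dependence on $r$.

\begin{corollary}
\label{cor:sharper}
For $r\ge2$, $0<s\le1/L$ and $k\ge1$,
\[
\Phi(x_k)-\Phi(x^\star)\le\frac{rR^2}{s(k+1)(k+2r-1)} .
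\]
\end{corollary}

\begin{proof}
Write $(r-2)i+(r-1)^2=\frac{r-2}{2}(2i-1)+\frac{r(2r-3)}{2}$. Lemma~\ref{lem:average} with $p=2$ and $p=1$ gives $S_k\ge\frac r2k(k+2r-1)\delta_k$. Now apply \eqref{eq:sum-one}.
\end{proof}

\citet[Corollary 1]{kim2018} prove a bound of this form, with $k$ in place of $k+1$, for a different method that has a second momentum term.

\section{Conclusion and discussion}
\label{sec:discussion}

The whole theorem comes from Lemma~\ref{lem:pivotal} applied at two comparison points, $u_i$ and $x_i$. Only $f$ is evaluated at the extrapolated point $w$, and the value $\Phi(x_0)$ is never needed. The proof therefore also holds in a Hilbert space with $g$ proper, closed and convex, and so covers constrained problems.

The same lemma gives the companion rates for ISTA, $x_{i+1}=P_s(x_i)$. Take $\lambda=1$ and $y=x_i$. The choice $x=x^\star$ gives $\sum_{i\ge1}\delta_i\le R^2$, and the choice $x=x_i$ gives $s^2\norm{G_s(x_i)}^2\le\delta_i-\delta_{i+1}$. Hence $k\delta_k\le R^2$ and $s^2\sum_{i\ge1}i\norm{G_s(x_i)}^2\le R^2$. Thus $\min_{i\le k}\norm{G_s(x_i)}^2$ is at most $2R^2/(s^2k(k+1))$, and it is $o(k^{-2})$ as in step (3). \citet[Theorem 4.1]{li2022} state this bound with $2/3$ in place of $2$, but that constant is too small. For $f=0$, $g=|\cdot|$, $s=L=1$, $x_0=4$ and $k=3$, the minimum equals $1$ while their bound equals $8/9$.

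It would be interesting to know whether an argument as short as this one can reach the tight bound of \citet{suh2026} for $r=2$, or the tight bound for $r>2$.

\end{document}
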